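# Polynomial-time estimation of permuted tensors with monotone degrees: the minimax Lipschitz rate and faster Hölder rates

Claude

*Autonomous unpublished manuscript*

## 1 Permuted smooth tensor model

Fix an order $m\ge2$. A permutation $\sigma$ of $[d]$ acts on tensors by
$$(\Theta\circ\sigma)(i_1,\dots,i_m)=\Theta(\sigma(i_1),\dots,\sigma(i_m)).$$
For any array, $\|\cdot\|$ is the root mean square of its entries and $\langle\cdot,\cdot\rangle$ is the matching inner product. The usual unnormalized norms are written $|\cdot|_1$ and $|\cdot|_2$. Constants $c,C$ depend only on $m$ and the parameters $\alpha,\beta,L$ below, and $d$ is larger than such a constant.

**Definition 1 (Hölder smooth tensor).** Let $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. Let $\mathcal H(\alpha,L)$ be the set of $f:[0,1]\to[-L,L]$ with $|f^{(\ell)}(s)-f^{(\ell)}(t)|\le L|s-t|^{\alpha-\ell}$. The class $\mathcal P(\alpha,L)$ consists of the symmetric tensors in which every fiber $i\mapsto\Theta(i,i_2,\dots,i_m)$ has the form $f(i/d)$ with $f\in\mathcal H(\alpha,L)$.

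**Model 1 (Permuted tensor in Gaussian noise).** We observe
$$\mathcal Y=\Theta\circ\sigma+\mathcal E,$$
where $\Theta\in\mathcal P(\alpha,L)$ and $\sigma$ are unknown, and $\mathcal E$ has independent $N(0,1)$ entries.

**Remark 1 (The target).** As in Wang's note [12], which treats $\alpha=1$, the goal is to estimate $\Theta$ in its true order. Much of the literature, such as [1, 7, 8], estimates only the permuted signal $\Theta\circ\sigma$. The next assumption, taken from [12], makes $\Theta$ identifiable.

**Assumption 1 (β-monotone degrees).** Let $g(i)=d^{-(m-1)}\sum_{i_2,\dots,i_m}\Theta(i,i_2,\dots,i_m)$. For some $\beta\in(0,1]$,
$$g(j)-g(i)\ge\Big(\frac{j-i}{d}\Big)^{1/\beta}\qquad\text{whenever } j>i.$$

The algorithms are randomized and use the values of $\alpha,\beta,L$. They share the following ingredients.

* *Copies.* Draw four independent tensors $\mathcal W_r$ with i.i.d. $N(0,4)$ entries, and set $\mathcal Y^{(r)}=\mathcal Y+\mathcal W_r-\frac14\sum_{r'}\mathcal W_{r'}$. These are four independent observations of $\Theta\circ\sigma$ with noise variance 4.
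* *Degrees.* Let $\hat g(i)$ be the mean of the slice $\mathcal Y^{(1)}(i,\cdot)$, and let $\tilde\sigma(i)$ be its rank. The errors $\hat g(i)-g(\sigma(i))$ are i.i.d. $N(0,\tau^2)$, where $\tau=2d^{-(m-1)/2}$.
* *Blocks.* Given $k$, let $I_a=\{i:(a-1)d/k<i\le ad/k\}$ for $a\in[k]$. Let $\Pi_k$ be the orthogonal projection onto tensors that are, on every box $I_{a_1}\times\dots\times I_{a_m}$, polynomials of degree at most $\ell$ in each index.

Put
$$\beta_*=\frac{2m}{(m-1)(m+2\alpha)},\qquad \delta=1-\frac{\beta(m-1)}2 .$$

**Algorithm 1 (for $\alpha\le1$).** If $\beta\ge\beta_*$, sort and block as in [12]: return $\hat\Theta=\Pi_k(\mathcal Y^{(4)}\circ\tilde\sigma^{-1})$ with $k=\lceil d^{m/(m+2\alpha)}\rceil$. If $\beta<\beta_*$, set
$$\kappa=\frac{m\delta-\alpha\beta(m-1)}{10m^2}>0,\qquad h=\frac{\tau}{\sqrt{2\kappa\log d}},\qquad w=h^\beta,\qquad k=\lceil1/w\rceil .$$
Fix an even probability density $K$ whose Fourier transform $\widehat K$ is $C^\infty$ and supported in $[-1,1]$. Let $K_*$ have Fourier transform $\widehat K(\xi)d^{\kappa\xi^2}$, and let $H_*(u)=\int_{-\infty}^uK_*$.

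1. *Deconvolving.* For $x\in\mathcal X=(h/d)\mathbb Z\cap[-L-1,L+1]$, put $\hat\psi_x(i)=H_*((x-\hat g(i))/h)$. For $0<a<k$, let $x_a\in\mathcal X$ minimize $|\sum_i\hat\psi_x(i)-ad/k|$. Put $\hat\psi_{x_0}\equiv0$ and $\hat\psi_{x_k}\equiv1$.
2. *Blocking.* Let $\phi_a=(\hat\psi_{x_a}-\hat\psi_{x_{a-1}})/Z_a$, with $Z_a$ chosen so that $\sum_i\phi_a(i)=1$. On the box $I_{a_1}\times\dots\times I_{a_m}$, let $\hat\Theta$ be
$$\sum_{\omega\in[d]^m}\phi_{a_1}(\omega_1)\cdots\phi_{a_m}(\omega_m)\,\mathcal Y^{(4)}(\omega),$$
clipped to $[-L,L]$. If some $Z_a$ is zero, return $0$.

**Algorithm 2 (for $\alpha>1$).** Set
$$\rho=\tau\sqrt{\log d},\quad b=\max\{d^{-\frac m{m+2\alpha}},\rho^\beta\},\quad \epsilon=b^\alpha+\rho,\quad \Delta=\lceil C_1db\rceil,\quad k=\Big\lfloor\frac d{70(\ell+1)^2\Delta}\Big\rfloor .$$
Here $C_1$ comes from Lemma 1, and the constants $C_2,C_3$ below are fixed in the proof of Lemma 6. Call a permutation $\pi$ *local* if $|\pi(i)-\tilde\sigma(i)|\le\Delta$ for all $i$. Let $B_a=\tilde\sigma^{-1}(I_a)$, and let $J_a$ be the set of positions within distance $\Delta$ of $I_a$. Let $S_a=\{a,a+2,\dots,a+2\ell\}$ if $a\le k/2$, and $S_a=\{a,a-2,\dots,a-2\ell\}$ otherwise.

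1. *Compressing.* Let $X_i\in\mathbb R^{k^{m-1}}$ list the averages of $\mathcal Y^{(2)}(i,\cdot)$ over the sets $B_{a_2}\times\dots\times B_{a_m}$. Let $\bar X_a$ list the averages of $\mathcal Y^{(3)}$ over the sets $B_a\times B_{a_2}\times\dots\times B_{a_m}$. For $i\in B_a$, let $\hat X_i$ be the projection of $X_i$ onto $V_a=\operatorname{span}\{\bar X_{a'}:a'\in S_a\}$.
2. *Fitting.* Fix $\ell+1$ points of $J_a$, equally spaced up to rounding and including its endpoints. A *candidate* is a $V_a$-valued polynomial of degree at most $\ell$ whose values at these points lie in a fixed $\epsilon$-net of the ball of radius $2L$ in $V_a$. For each $a$, find a candidate $Q_a$ for which some local $\pi$ satisfies
$$\|Q_a(\pi(i))-\hat X_i\|\le C_2\epsilon\qquad\text{for all }i\in B_a.$$
3. *Matching.* Find a local $\hat\sigma$ with $\|Q_a(\hat\sigma(i))-\hat X_i\|\le C_3\epsilon$ for all $a$ and all $i\in B_a$. If a search in Step 2 or 3 fails, set $\hat\sigma=\tilde\sigma$.
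4. *Smoothing.* Return $\hat\sigma$ and $\hat\Theta=\Pi_k(\mathcal Y^{(4)}\circ\hat\sigma^{-1})$.

Both algorithms run in polynomial time for fixed parameters. In Algorithm 1, $|\mathcal X|$ is polynomial in $d$, and $H_*$ is needed only to inverse-polynomial accuracy. In Algorithm 2, each block has at most $(C/\epsilon)^{(\ell+1)^2}$ candidates, and each search for a permutation is a bipartite perfect matching problem.

The risk is $\mathcal R(\hat\Theta,\Theta)=\mathbb E\|\hat\Theta-\Theta\|^2$. Let $\mathcal R^*$ be its minimax value under Model 1 and Assumption 1, with no limit on running time.

**Theorem 1.1 (Deconvolution and blocking).** Under Model 1 and Assumption 1 with $0<\alpha\le1$, Algorithm 1 satisfies
$$\mathcal R(\hat\Theta,\Theta)\le C\Big[d^{-\frac{2m\alpha}{m+2\alpha}}+\big(d^{m-1}\log d\big)^{-\alpha\beta}\Big].$$

**Theorem 1.2 (Sorting and matching).** Under Model 1 and Assumption 1 with $\alpha>1$, Algorithm 2 satisfies
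$$\mathcal R(\hat\Theta,\Theta)+\mathcal R(\hat\Theta\circ\hat\sigma,\Theta\circ\sigma)\le C\Big[d^{-\frac{2m\alpha}{m+2\alpha}}+\Big(\frac{\log d}{d^{m-1}}\Big)^{\min(\alpha\beta,1)}\Big].$$

**Theorem 1.3 (Lower bound).** For every $m\ge2$, $\alpha>0$ and $\beta\in(0,1]$ there is $L_0$ such that, for $L\ge L_0$,
$$\mathcal R^*\ge c\,d^{-\frac{2m\alpha}{m+2\alpha}}.$$
If in addition $\beta\max(\alpha,1)<1$, then $\mathcal R^*\ge c\,(d^{m-1}\log d)^{-\alpha\beta}$.

**Remark 2 (The Lipschitz case).** For $\alpha=1$, the main theorem of [12] gives the rate $d^{-2m/(m+2)}+d^{-\beta(m-1)}$. Since $\beta_*\le1$ in this case, Theorems 1.1 and 1.3 show that for every $m\ge2$, every $\beta\in(0,1]$ and $L\ge L_0$,
$$\mathcal R^*\asymp d^{-\frac{2m}{m+2}}+\big(d^{m-1}\log d\big)^{-\beta},$$
and that this rate is attained in polynomial time. For $\beta<\beta_*$ the gain over [12] is a factor $(\log d)^\beta$, and no larger gain is possible. The second term, which [12] attributes to the algorithm, is therefore a statistical limit once the logarithm is corrected.

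**Remark 3 (Higher smoothness).** The best earlier bound that I know of for general $m$ and $\alpha$ under monotone degrees is that of the Borda count estimator of Lee and Wang [7]. It concerns $\Theta\circ\sigma$ and has the permutation term $(\log d/d^{m-1})^{\beta\min(\alpha,1)}$. For $\alpha>1$, Theorem 1.2 raises this exponent from $\beta$ to $\min(\alpha\beta,1)$. For example, when $m=3$, $\alpha=2$ and $\beta=1/2$, the rate improves from $d^{-1}\sqrt{\log d}$ to the optimal $d^{-12/7}$.

For $L\ge L_0$, Theorem 1.3 shows that the bound on $\mathcal R(\hat\Theta,\Theta)$ in Theorem 1.2 is optimal up to logarithms whenever $\alpha\beta<1$ or $\alpha\le m(m-1)/2$. For $1<\alpha<m(m-1)/2$, the known-order rate $d^{-2m\alpha/(m+2\alpha)}$ is attained when $\beta>\beta_*$ and is unattainable for $\Theta$ when $\beta<\beta_*$. The bound in [7] reaches that rate only when $\beta>\alpha\beta_*$.

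**Remark 4 (Conventions).** The class in [12] does not bound the entries, but its members have range at most $mL$. Subtract the grand mean of $\mathcal Y^{(3)}$, which Algorithm 1 does not otherwise use, and add it back at the end. Outside an exponentially unlikely event, this reduces that class to $\mathcal P(1,mL+1)$. So Theorem 1.1 covers it for every $L$.

Theorem 1.3 does need $L$ to be large enough. If $\alpha=L=1$, the increments of $g$ are at most $1/d$ and sum to at least $1-1/(\beta d)$. Then $g$ is within $O(1/d)$ of a linear function, whatever $\beta$ is.

**Remark 5 (Sources of the methods).** Degree sorting for graphons goes back to Chan and Airoldi [2]. The kernel $K_*$ is the deconvolution kernel of Stefanski and Carroll [11], used for regression with noisy covariates by Fan and Truong [5]. Perturbations without low frequencies are the standard device in deconvolution lower bounds [4]. Rigollet and Weed [10] related unlabelled regression to deconvolution, and Durot and Mukherjee [3] found the resolution $\tau/\sqrt{\log d}$ for monotone regression in small Gaussian noise. Coarse orderings are refined in [9] for isotonic matrices and in [6] for Robinson graphons, in both cases through shape constraints on the individual entries. To my knowledge, the matching steps of Algorithm 2, Lemma 5 and the prior of Lemma 7 are new.

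In all arguments for the upper bounds, each node is labelled by its true position, so $\sigma$ is the identity.

*Proof of Theorem 1.1.* Suppose $\beta\ge\beta_*$. Smoothness, Jensen's inequality and Lemma 1 give
$$\mathbb E\|\Theta\circ\tilde\sigma-\Theta\|^2\le \frac Cd\sum_i\mathbb E\Big|\frac{\tilde\sigma(i)-i}d\Big|^{2\alpha}\le C\tau^{2\alpha\beta}\le Cd^{-\frac{2m\alpha}{m+2\alpha}},$$
and Lemma 2 finishes this case.

Suppose $\beta<\beta_*$. Condition on $\mathcal Y^{(1)}$ in the event of Lemma 3. Clipping cannot increase the error, so every entry of $\hat\Theta$ has mean squared error at most
$$\underbrace{Cw^{2\alpha}}_{\text{squared bias}}+\underbrace{Cd^{5m\kappa}(dw)^{-m}}_{\text{variance}} .$$
We have $dw=d^{\delta+o(1)}$ and $w^{2\alpha}\asymp(d^{m-1}\log d)^{-\alpha\beta}$. Since $5m\kappa<m\delta-\alpha\beta(m-1)$, the variance term is $o(w^{2\alpha})$. The complementary event contributes at most $4L^2d^{-2m}$. ∎

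*Proof of Theorem 1.2.* Permute one mode at a time and use symmetry. This gives
$$\|\Theta\circ\hat\sigma-\Theta\|\le m\max_i\|\Theta(\hat\sigma(i),\cdot)-\Theta(i,\cdot)\|.$$
By Lemma 6 and boundedness, $\mathbb E\|\Theta\circ\hat\sigma-\Theta\|^2\le C\epsilon^2$. Also $k\asymp1/b$ and $(k/d)^m\le Cb^{2\alpha}$. Lemma 2 now bounds both risks by $C\epsilon^2$, which is the stated rate. ∎

*Proof of Theorem 1.3.* Let $k=\lfloor d^{m/(m+2\alpha)}\rfloor$. Fix a nonzero $C^\infty$ function $\Psi$ supported in $(0,1)$ with $\Psi(1-u)=-\Psi(u)$. Let $\Psi_a$ be $\Psi$ rescaled to the $a$th of $k$ consecutive groups of $\lfloor d/k\rfloor$ positions, so that $\sum_i\Psi_a(i)=0$. For signs $\zeta_{\mathbf a}$ put
$$\Theta(i_1,\dots,i_m)=\sum_l\frac{i_l}d+k^{-\alpha}\sum_{a_1<\dots<a_m}\zeta_{\mathbf a}\sum_{\pi}\prod_l\Psi_{a_{\pi(l)}}(i_l),$$
where $\pi$ runs over the permutations of $[m]$. This tensor lies in $\mathcal P(\alpha,L_0)$ for a constant $L_0$. Its degree is $i/d$ plus a constant, so Assumption 1 holds. The $\binom km$ perturbations are orthogonal, and each has squared Frobenius norm of order $k^{-2\alpha}(d/k)^m\asymp1$. Under uniform random signs, each therefore adds at least $cd^{-m}$ to the Bayes risk, even if $\sigma$ is known. This proves the first bound, which implies the second when $\beta\ge\beta_*$.

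For $\beta<\beta_*$, use the prior of Lemma 7. Given any estimator, guess $\zeta_j$ from the tensor in the support of the prior that is closest to $\hat\Theta$ on the slices indexed by $W_j$. By Lemma 7(b), the guess is wrong with probability at least $1/3$. By Lemma 7(a) and the triangle inequality, a wrong guess forces these slices to contribute at least $cw^{2\alpha+1}$ to $\|\hat\Theta-\Theta\|^2$. Summing over the $G\asymp1/w$ disjoint sets gives $\mathcal R^*\ge cw^{2\alpha}$. ∎

**Lemma 1 (Sorting error).** For all $i$, $\mathbb E(\tilde\sigma(i)-i)^2\le Cd^2\tau^{2\beta}$. With probability at least $1-d^{-2m}$, $\max_i|\tilde\sigma(i)-i|\le C_1d\rho^\beta$, where $\rho=\tau\sqrt{\log d}$ and $C_1\ge1$ is a constant.

**Lemma 2 (Projection error).** Let $k\le d$, let $\hat\sigma$ be independent of $\mathcal Y^{(4)}$, and let $\hat\Theta=\Pi_k(\mathcal Y^{(4)}\circ\hat\sigma^{-1})$. Then $\mathbb E\|\hat\Theta-\Theta\|^2$ and $\mathbb E\|\hat\Theta\circ\hat\sigma-\Theta\|^2$ are both at most
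$$C\big[\mathbb E\|\Theta\circ\hat\sigma-\Theta\|^2+k^{-2\alpha}+(k/d)^m\big].$$

**Lemma 3 (Deconvolved weights).** Let $\alpha\le1$ and $\beta<\beta_*$. With probability at least $1-d^{-2m}$, the weights of Algorithm 1 are well defined, $|\phi_a|_2^2\le Cd^{5\kappa}/(dw)$ for all $a$, and for every box and every $p\in I_{a_1}\times\dots\times I_{a_m}$,
$$\Big|\sum_\omega\prod_l\phi_{a_l}(\omega_l)\,\Theta(\omega)-\Theta(p)\Big|\le Cw^\alpha .$$

**Lemma 4 (Interpolation from block averages).** In Algorithm 2, suppose $\max_i|\tilde\sigma(i)-i|\le\Delta$. For every $a$ and $j\in J_a$ there are coefficients $\lambda_{a'}$, bounded by $C$, such that for all $f\in\mathcal H(\alpha,L)$,
$$\Big|f(j/d)-\sum_{a'\in S_a}\frac{\lambda_{a'}}{|B_{a'}|}\sum_{i\in B_{a'}}f(i/d)\Big|\le Cb^\alpha .$$

**Lemma 5 (Rigidity of polynomials).** Let $D\ge1$ be an integer, and let $\pi$ be a permutation of $[d]$ with $|\pi(i)-i|\le D$ for all $i$. Let $I\subset[1,d]$ be an interval of length $|I|\ge32(\ell+1)^2D$. Suppose real polynomials $P,Q$ of degree at most $\ell$ satisfy $|Q(\pi(i))-P(i)|\le\eta$ for all integers $i\in I$. Then $|P-Q|\le C\eta$ on every interval $J\supset I$ with $|J|\le3|I|$.

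**Lemma 6 (Slice error after matching).** With probability at least $1-Cd^{-2m}$, Algorithm 2 satisfies $\max_i\|\Theta(\hat\sigma(i),\cdot)-\Theta(i,\cdot)\|\le C\epsilon$.

**Lemma 7 (A hard prior).** Suppose $\beta\max(\alpha,1)<1$, $\beta<\beta_*$ and $L\ge L_0$. There exist $w\asymp(d^{m-1}\log d)^{-\beta/2}$, disjoint sets $W_1,\dots,W_G\subset[d]$ with $G\asymp1/w$, and a prior on pairs $(\Theta,\sigma)$ allowed by Model 1 and Assumption 1. The prior is generated from independent uniform signs $\zeta_1,\dots,\zeta_G$ and has two properties.

(a) If $\Theta,\Theta'$ arise from opposite values of $\zeta_j$, then $\frac1d\sum_{i\in W_j}\|\Theta(i,\cdot)-\Theta'(i,\cdot)\|^2\ge cw^{2\alpha+1}$.

(b) The laws of $\mathcal Y$ given $\zeta_j=1$ and given $\zeta_j=-1$ are at total variation distance $o(1)$, uniformly in $j$.

## 2 Proofs

*Proof of Lemma 1.* The quantity $|\tilde\sigma(i)-i|$ is at most the number of $j$ for which $\hat g$ inverts the pair $\{i,j\}$. A pair at distance $r$ is inverted with probability at most $\exp(-(r/d)^{2/\beta}/(4\tau^2))$. By Minkowski's inequality,
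$$\big(\mathbb E(\tilde\sigma(i)-i)^2\big)^{1/2}\le2\int_0^\infty e^{-(r/d)^{2/\beta}/(8\tau^2)}\,dr\le Cd\tau^\beta .$$
With probability at least $1-d^{-2m}$ we have $\max_i|\hat g(i)-g(i)|\le C\rho$. In that event only pairs at distance at most $d(2C\rho)^\beta$ can be inverted. ∎

*Proof of Lemma 2.* The projection $\Pi_k$ is the $m$-fold tensor power of a projection of rank at most $(\ell+1)k$. By Taylor's theorem, applying that projection in one mode changes $\Theta$ by at most $Ck^{-\alpha}$ in norm. Telescoping over the modes gives $\|\Pi_k\Theta-\Theta\|\le Ck^{-\alpha}$.

The projected noise has expected squared norm at most $4((\ell+1)k/d)^m$. The remaining part of $\hat\Theta-\Theta$ is $\Pi_k(\Theta\circ\hat\sigma^{-1}-\Theta)$, whose norm is at most $\|\Theta\circ\hat\sigma-\Theta\|$. Finally,
$$\|\hat\Theta\circ\hat\sigma-\Theta\|\le\|\hat\Theta-\Theta\|+\|\Theta\circ\hat\sigma-\Theta\|. \qquad ∎$$

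*Proof of Lemma 3.* Write $n=dw=d^{\delta+o(1)}$. Our choice of $\kappa$ gives $(3m+1)\kappa<\delta/2$. Call a quantity *negligible* if it is $O(d^{-B})$ for every fixed $B$.

**Step 1: the mean weights.** Let $H(u)=\int_{-\infty}^uK$. Since $\tau^2/(2h^2)=\kappa\log d$, convolving $K_*$ with the $N(0,\tau^2/h^2)$ density gives $K$. Hence
$$\psi_x(i):=\mathbb E\hat\psi_x(i)=H((x-g(i))/h).$$
Integration by parts in the Fourier integral shows that, for every $q$,
$$|H(u)-\mathbf 1_{u\ge0}|\le C_q(1+|u|)^{-q},\qquad|H_*(u)-\mathbf 1_{u\ge0}|\le C_qd^{2\kappa}(1+|u|)^{-q}.\tag1$$
Let $j(x)=\#\{i:g(i)\le x\}$. Assumption 1 and $h=w^{1/\beta}$ give
$$|x-g(i)|/h\ge\big((|i-j(x)|-1)_+/n\big)^{1/\beta}.\tag2$$
Therefore
$$|\psi_x(i)-\mathbf 1_{i\le j(x)}|\le C_q(1+|i-j(x)|/n)^{-q},\qquad\Big|\sum_i\psi_x(i)-j(x)\Big|\le Cn.\tag3$$

**Step 2: the fluctuations.** The variables $\xi_x(i)=\hat\psi_x(i)-\psi_x(i)$ are independent over $i$, centered, and bounded by $Cd^{2\kappa}$. Let $N(x)=\{i:|i-j(x)|\le nd^\kappa\}$.

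Outside an event of negligible probability, $\max_i|\hat g(i)-g(i)|\le\tau\log d$. Then (1) and (2) show that $\xi_x(i)$ is negligible for all $i\notin N(x)$.

For a fixed vector $f$, Hoeffding's inequality gives
$$\Big|\sum_{i\in N(x)}\xi_x(i)f(i)\Big|\le d^{3\kappa}\sqrt n\,\max_{i\in N(x)}|f(i)|\tag4$$
with probability at least $1-2e^{-cd^\kappa}$. By a union bound we may assume (4) for all $x\in\mathcal X$, for $f\equiv1$, and for every fiber of every tensor $D_p=\Theta-\Theta(p)$ with $p\in[d]^m$. The rest of the proof is deterministic.

**Step 3: the thresholds.** As $x$ runs through $\mathcal X$, the sum $\sum_i\psi_x(i)$ increases from $o(1)$ to $d-o(1)$ in steps of size $O(1)$. By (4), it differs from $\sum_i\hat\psi_x(i)$ by $o(n)$. Hence $\sum_i\hat\psi_{x_a}(i)=ad/k+o(n)$. It follows that $Z_a\asymp n$ and, by (3), that $|j(x_a)-ad/k|\le Cn$. For $x_0$ and $x_k$, take $j=0$ and $j=d$, with $\psi=\hat\psi$ and $\xi=0$.

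Write $\phi_a=\bar\phi_a+\nu_a$, where
$$\bar\phi_a=(\psi_{x_a}-\psi_{x_{a-1}})/Z_a,\qquad \nu_a=(\xi_{x_a}-\xi_{x_{a-1}})/Z_a.$$
For any $t\in I_a$, (3) and Step 2 give
$$|\bar\phi_a(i)|\le\frac{C_q}n\Big(1+\frac{|i-t|}n\Big)^{-q},\qquad|\nu_a|_1\le Cd^{3\kappa},\qquad|\nu_a|_2^2\le\frac{Cd^{5\kappa}}n.\tag5$$
Both $\bar\phi_a(i)$ and $\nu_a(i)$ are negligible when $|i-t|>2nd^\kappa$. The bound on $|\phi_a|_2^2$ follows from (5).

**Step 4: the bias.** Each $\phi_a$ sums to one, so the bias at $p$ is $\sum_\omega\prod_l\phi_{a_l}(\omega_l)D_p(\omega)$. Moreover,
$$|D_p(\omega)|\le L\sum_l|(\omega_l-p_l)/d|^\alpha.$$
Expand the product using $\phi=\bar\phi+\nu$. By (5), the term containing only factors $\bar\phi$ is at most $Cw^\alpha$ in absolute value.

Every other term has a factor $\nu_{a_l}$, which splits into two pieces of the form $\xi_x/Z_{a_l}$. At negligible cost, restrict $\omega_l$ to $N(x)$ and the other indices to $|\omega_{l'}-p_{l'}|\le2nd^\kappa$. On this set $|D_p|\le Cw^\alpha d^\kappa$. Apply (4) along mode $l$ and the $\ell_1$ bounds from (5) in the other modes. The term is at most
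$$\frac Cn\cdot d^{3\kappa}\sqrt n\cdot w^\alpha d^\kappa\cdot d^{3\kappa(m-1)}=Cw^\alpha\frac{d^{(3m+1)\kappa}}{\sqrt n}=o(w^\alpha). \qquad ∎$$

*Proof of Lemma 4.* We have $B_{a'}\subset J_{a'}$. So the convex hulls of the sets $B_{a'}$, $a'\in S_a$, are at mutual distance at least $\Delta$. Together with $J_a$, they lie in an interval $J$ of length at most $C\Delta$.

Let $P$ be a polynomial of degree at most $\ell$. Its average over $B_{a'}$ equals its value at some point of the convex hull of $B_{a'}$. Lagrange interpolation at these $\ell+1$ separated points bounds $\sup_J|P|$ by $C$ times the largest absolute average.

Thus the linear map from $P$ to its $\ell+1$ averages is invertible, and $P(j)$ is a combination of the averages with bounded coefficients that do not depend on $P$. Apply this identity to a Taylor polynomial of $f(\cdot/d)$ on $J$, whose remainder is at most $Cb^\alpha$. ∎

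*Proof of Lemma 5.* The derivatives of $P$ and $Q$ have at most $2\ell$ sign changes in total. So both polynomials are monotone on a subinterval $[u,v]\subset I$ of length at least $|I|/(2\ell+1)$. Negating both if necessary, assume that $P$ is nondecreasing there.

Fix an integer $s\in[u+2D,v-2D]$. We claim that some integer $i\in[s,s+D]$ satisfies $Q(\pi(i))\le Q(s)$.

* If $Q$ is nonincreasing, take $i=s+D$, for which $s\le\pi(i)\le s+2D$.
* If $Q$ is nondecreasing, note that $\pi$ cannot map $\{s,\dots,d\}$ into $\{s+1,\dots,d\}$. So some $i\ge s$ has $\pi(i)\le s$. This $i$ satisfies $i\le s+D$ and $\pi(i)\ge s-D$.

The claim gives
$$P(s)\le P(i)\le Q(\pi(i))+\eta\le Q(s)+\eta .$$
The mirror argument, with $i\in[s-D,s]$, gives $P(s)\ge Q(s)-\eta$.

So $|P-Q|\le\eta$ at all integers of an interval of length at least $|I|/(4\ell+2)\ge8(\ell+1)$. Choose $\ell+1$ of these integers at mutual distance at least $c|I|$, and apply Lagrange interpolation. ∎

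*Proof of Lemma 6.* Condition on $\mathcal Y^{(1)}$ in the event of Lemma 1. The identity permutation is then local. Let $\gamma(i)\in\mathbb R^{k^{m-1}}$ list the averages of $\Theta(i,\cdot)$ over the sets $B_{a_2}\times\dots\times B_{a_m}$. By convexity of $\mathcal H(\alpha,L)$, every coordinate of $\gamma$ has the form $f(i/d)$ with $f\in\mathcal H(\alpha,L)$.

**Step 1: compression loses little.** Let $A$ be the $k\times d$ matrix that averages over the sets $B_a$. Let $\Lambda$ be the $d\times k$ matrix whose row $j\in I_a$ holds the coefficients from Lemma 4.

The absolute row sums of $\Lambda A$ are bounded. Telescoping over the $m-1$ modes and applying Lemma 4 to fibers, we find that $\Lambda^{\otimes(m-1)}\gamma(i)$ is within $Cb^\alpha$ of $\Theta(i,\cdot)$ entrywise.

The entries of $\Lambda$ are bounded, with at most $\ell+1$ nonzero entries per row and $O(d/k)$ per column. So $\Lambda$ is bounded for the norms $\|\cdot\|$. Consequently, for all $i,j$,
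$$\|\Theta(i,\cdot)-\Theta(j,\cdot)\|\le C\|\gamma(i)-\gamma(j)\|+Cb^\alpha.\tag6$$

**Step 2: denoising.** The vector $\bar X_a$ is the average of $\gamma$ over $B_a$ plus independent Gaussian coordinates of variance at most $C(k/d)^m\le Cb^{2\alpha}$. Since $k\ge d^c$, a chi-square bound shows that all these noise vectors have norm at most $Cb^\alpha$, with probability at least $1-d^{-2m}$. Lemma 4, applied to each coordinate of $\gamma$, then gives
$$\operatorname{dist}(\gamma(j),V_a)\le Cb^\alpha\qquad(j\in J_a).$$

Let $T_a$ be the projection onto $V_a$ of a coordinatewise Taylor polynomial of $\gamma$ on $J_a$. Then
$$\|T_a(j)-\gamma(j)\|\le Cb^\alpha\qquad(j\in J_a).\tag7$$

The coordinates of $X_i-\gamma(i)$ are independent with variance at most $C(k/d)^{m-1}$. Hence $\langle X_i-\gamma(i),v\rangle$ has variance at most $C\tau^2$ whenever $\|v\|=1$. The space $V_a$ is independent of $\mathcal Y^{(2)}$ and has dimension at most $\ell+1$. So, with probability at least $1-d^{-2m}$,
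$$\|\hat X_i-\gamma(i)\|\le C\epsilon\qquad\text{for all }i.\tag8$$

**Step 3: every accepted candidate is accurate.** By (7) and $\|\gamma(j)\|\le L$, some candidate is within $C\epsilon$ of $T_a$ on $J_a$. For a large constant $C_2$, (7) and (8) show that it is accepted with $\pi$ equal to the identity.

Now let $(Q_a,\pi)$ be any accepted pair. Then $|\pi(i)-i|\le2\Delta$ for all $i$, and
$$\|Q_a(\pi(i))-T_a(i)\|\le C\epsilon\qquad(i\in B_a).$$
The set $B_a$ contains $I_a$ with $\Delta$ positions removed at each end. This interval has length at least $64(\ell+1)^2\Delta$. Apply Lemma 5 with $D=2\Delta$ to each coordinate in an orthonormal basis of $V_a$. With (7), we obtain
$$\|Q_a(j)-\gamma(j)\|\le C\epsilon\qquad(j\in J_a).\tag9$$

**Step 4: matching.** By (8) and (9), the identity is feasible in Step 3 of the algorithm when $C_3$ is a large constant. Any feasible $\hat\sigma$ maps $B_a$ into $J_a$. So (8) and (9) give $\|\gamma(\hat\sigma(i))-\gamma(i)\|\le C\epsilon$ for all $i$, and (6) completes the proof. ∎

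*Proof of Lemma 7.* The construction hides small bumps at positions determined by the number of nodes whose degree lies below a given level. That number cannot be learned accurately from noisy degrees.

Write $\bar\alpha=\max(\alpha,1)$. Let $A_0$ be a constant chosen in Step 5. The constants in Steps 1–4 do not depend on it. Put
$$\tau_0=\frac{d^{-(m-1)/2}}{mA_0},\qquad h=\frac{\tau_0}{\sqrt{6\log d}},\qquad n=\lceil dh^\beta\rceil,\qquad w=\frac nd,\qquad M=\lceil d^{\kappa_0}\rceil .$$
Since $\beta<\beta_*$, we have $\delta>0$, $n=d^{\delta+o(1)}$ and $h^\beta\le w\le2h^\beta$. Since $1/\beta>\bar\alpha$, we can fix $\kappa_0>0$ so small that
$$M^6\le n,\qquad h\le(w/M^4)^{\bar\alpha}.\tag{10}$$

**Step 1: staircases.** Let $S$ be the distribution function of the $\mathrm{Beta}(1/\beta,1/\beta)$ law. It is Lipschitz and $\bar\alpha$-Hölder on $\mathbb R$, and its derivatives of orders $1,\dots,\ell$ vanish at $0$ and $1$. Integrating its density over the middle third of $[u,v]$ gives
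$$S(v)-S(u)\ge c(v-u)^{1/\beta}\qquad(0\le u\le v\le1).$$

A *ramp* with $N$ nodes and rise $r$ is a translate of $rS(\cdot/\lambda)$ on an interval of length $\lambda=N/d$. Its nodes are the $N$ grid points after its left endpoint. Let $F$ be a continuous concatenation of ramps covering $[0,1]$, with $F(0)=0$. Suppose that

(i) every ramp has $r\le C\lambda^{\bar\alpha}$;

(ii) every run of consecutive ramps has total rise at least $c\,(\text{total length})^{1/\beta}$.

Then
$$F\in\mathcal H(\alpha,C'),\qquad F(t)-F(t')\ge c'(t-t')^{1/\beta}\quad(t>t').\tag{11}$$
Indeed, (i) bounds the total rise and makes $F$ Lipschitz. If $\alpha>1$, it also bounds the Hölder constant of $F^{(\ell)}$ on each ramp, and $F^{(\ell)}$ vanishes at the junctions. For the second claim, split $[t',t]$ into a run and at most two partial ramps. One of these pieces has length at least $(t-t')/3$, and (ii) and the bound on $S$ apply to it.

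**Step 2: two distributions that noise makes nearly equal.** Fix a smooth, even, $2\pi$-periodic function $\chi$ with mean one that vanishes on $[-1,1]$. Its Fourier coefficients $\chi_z$ are real and decay faster than any power, and $\chi_0=1$. For $-M<z\le M$ put
$$\nu_z=\chi_z\mathbf 1_{|z|<M}-\chi_{z-1}\mathbf 1_{|z-1|<M},\qquad p_z^\pm=\frac1{Z_0}\Big(\frac1{2M}+|\nu_z|\pm\nu_z\Big),$$
where $Z_0=1+\sum_z|\nu_z|\le Z_1:=1+2\sum_z|\chi_z|$. The $\nu_z$ sum to zero, so $p^+$ and $p^-$ are probability vectors. They satisfy
$$p^\pm_z\ge\frac1{2MZ_1},\qquad\sum_{z\le0}(p_z^+-p_z^-)=\frac2{Z_0}.$$

Let $\varphi$ be the $N(0,6\log d)$ density. The function $y(x)=\sum_{z\in\mathbb Z}\chi_z\varphi(x-z)$ has Fourier transform $\hat y(\xi)=\chi(\xi)d^{-3\xi^2}$, which vanishes on $[-1,1]$. Therefore
$$\|y\|_{L^1}\le C(\|\hat y\|_{L^2}+\|\hat y'\|_{L^2})\le Cd^{-3}\log d.$$
Truncation to $|z|<M$ changes $y$ in $L^1$ by less than any power of $1/d$. Rescaling by $h$ gives
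$$\mathrm{TV}\Big(\sum_zp_z^+N(zh,\tau_0^2),\ \sum_zp_z^-N(zh,\tau_0^2)\Big)\le d^{-2}.\tag{12}$$

**Step 3: modules.** A *module* consists of slots $z=-M+1,\dots,M$, in this order. Each slot has $M^2$ *free* ramps of rise $h/(2M^2)$, followed by one *fixed* ramp of rise $h/2$. The fixed ramp of slot $0$ is the *marker* and has $n$ nodes. Every other fixed ramp has $\lceil n/M\rceil$ nodes.

The free ramps share $n$ *free nodes*. Given the sign $\pm$ of the module, each free node independently picks a slot from $p^\pm$ and a uniform free ramp in that slot. We condition on the following event:

* every free ramp receives between half and twice its expected number of nodes;
* the number of free nodes in slots $z\le0$ is within $n/(2Z_0)$ of its mean.

By (10), each expected ramp count is at least $c\sqrt n$. Chernoff bounds show that the event has probability $1-o(1)$.

The total rise and length of a module are deterministic, and the length is at most $5w$. Every ramp has length at least $w/M^4$ and rise at most $h$, so (i) follows from (10). Every ramp also has $\lambda/r\le4w/h$. Hence a run inside a module with total rise $r$ has length at most
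$$5w\min(1,r/h)\le5w(r/h)^\beta\le10r^\beta .$$
This is (ii) for such runs. Finally, the positions of the marker under opposite signs differ by at least $n/Z_0$.

**Step 4: assembling the modules.** Take $G=\lfloor c_1/w\rfloor$ independent modules with uniform signs $\zeta_j$, where $c_1\le1$ is a small constant. Let $\theta=1/(\bar\alpha\beta)>1$. If $2^e$ is the largest power of two dividing $j$, follow module $j$ by a fixed *separator* ramp of level $e$. It has rise $(2^ew)^{1/\beta}$ and $n+\lceil d(2^ew)^\theta\rceil$ nodes, so it satisfies (i).

Consider a run that begins and ends with separators, and let $e$ be its highest level. Its rise is at least $(2^ew)^{1/\beta}$. It contains fewer than $2^{e+1}$ separators, and at most $2^{e+1-e'}$ of level $e'$. Since $\theta>1$ and $2^ew\le1$, its length is at most
$$7w\,2^{e+1}+\sum_{e'\le e}2^{e+1-e'}(2^{e'}w)^\theta\le C2^ew .$$
So (ii) holds for such runs.

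The same bound shows that, for small $c_1$, all modules and separators fit in $[0,1/2]$. Cover the rest of $[0,1]$ with a final fixed ramp of rise $1$. Any run that avoids the final ramp splits into at most two runs inside modules and at most one run of the kind just treated. Thus (i) and (ii) hold throughout, and the resulting $F$ satisfies (11). Let $W_j$ be the set of positions in module $j$, which is deterministic.

**Step 5: the tensor and property (a).** Fix a nonzero $C^\infty$ function $\Psi$ with $\Psi(1-u)=-\Psi(u)$, supported in an interval of length less than $1/Z_1$ centered at $1/2$.

Let $s$ equal $w^\alpha\Psi(t/n)$ at the $t$th node of each marker, and zero elsewhere. Let $v$ equal $\Psi(t/\lfloor d/2\rfloor)$ at the $t$th of the last $\lfloor d/2\rfloor$ positions, and zero elsewhere. Both vectors sum to zero and are sampled from functions in $\mathcal H(\alpha,C)$, and $\|v\|\asymp1$. Define
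$$\Theta(i_1,\dots,i_m)=A_0\Big[\sum_lF(i_l/d)+\sum_{l\ne l'}s(i_l)v(i_{l'})\Big].$$
Its degree is $A_0F(i/d)$ plus a constant. By (11), the choice $A_0=1/c'$ gives Assumption 1, and $\Theta\in\mathcal P(\alpha,L_0)$ for a constant $L_0$.

Let $\Theta,\Theta'$ arise from opposite values of $\zeta_j$, and let $i\in W_j$. The two staircases agree on the support of $v$, and $v(i)=0$. Since $s$, $s'$ and $v$ sum to zero,
$$\frac1{d^{m-1}}\sum_{i_2,\dots,i_m}(\Theta-\Theta')(i,i_2,\dots,i_m)\,v(i_2)=A_0\|v\|^2\,(s(i)-s'(i)).$$
By Step 3, the bumps of $s$ and $s'$ in $W_j$ have disjoint supports. Hence $\sum_{i\in W_j}(s(i)-s'(i))^2\ge cnw^{2\alpha}$. The Cauchy–Schwarz inequality gives (a).

**Step 6: the permutation and property (b).** Give the nodes of each fixed ramp fixed labels, in order. Give the $n$ free nodes of each module a fixed set of labels, and order the nodes within each free ramp uniformly at random. This defines $\sigma$.

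The vectors $s\circ\sigma$ and $v\circ\sigma$ are deterministic. So
$$\Theta\circ\sigma=\Theta_0+\mathcal Tu,\qquad u(i)=F(\sigma(i)/d),\qquad(\mathcal Tu)(i_1,\dots,i_m)=A_0\sum_lu(i_l),$$
with $\Theta_0$ deterministic. The coordinates of $u$ at fixed nodes are deterministic as well.

The Euclidean operator norm of $\mathcal T$ is at most $1/\tau_0$. Let $Z$ be a standard Gaussian vector. Then $\mathcal Y$ can be simulated from $u+\tau_0Z$: apply $\mathcal T$, add $\Theta_0$, and add independent Gaussian noise with covariance $I-\tau_0^2\mathcal T\mathcal T^\top\succeq0$. The modules are independent, so it suffices to compare the two laws of $u+\tau_0Z$ on the free nodes of module $j$. Dropping the conditioning of Step 3 changes each law by $o(1)$ in total variation.

Generate the order within each free ramp from independent uniform variables $U_i$. Suppose node $i$ has rank $t$ among the $N$ nodes of free ramp $r\in\{0,\dots,M^2-1\}$ in slot $z$. Up to a deterministic offset,
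$$u(i)=zh+\frac h{2M^2}\big(r+S(t/N)\big).$$
Define $u'(i)$ by replacing $t/N$ with $U_i$.

The $u'(i)$ are i.i.d. Each is $zh$, with $z\sim p^\pm$, plus an independent variable whose law does not depend on the sign. By (12), the two laws of $u'+\tau_0Z$ are at distance at most $nd^{-2}=o(1)$.

Uniform order statistics satisfy $\mathbb E\sum_{t\le N}(U_{(t)}-t/N)^2\le1$. The function $S$ is Lipschitz, and there are $2M^3$ free ramps. Therefore
$$\mathbb E|u-u'|_2^2\le C\,M^3\,\frac{h^2}{M^4}=\frac{Ch^2}M .$$
Under either sign, the laws of $u+\tau_0Z$ and $u'+\tau_0Z$ are thus at distance at most $\mathbb E|u-u'|_2/\tau_0=o(1)$. The triangle inequality proves (b). ∎

## 3 Further thoughts

For $L\ge L_0$ and $\alpha\le1$, the theorems determine $\mathcal R^*$ up to constants, except when $m=2$, $\alpha<1$ and $\beta=1$. In that case the prior of Lemma 7 is unavailable, and I have not proved a matching lower bound.

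Two gaps remain for $\alpha>1$.

* When $\beta<\min(\beta_*,1/\alpha)$, the upper and lower bounds differ by a factor $(\log d)^{2\alpha\beta}$. Algorithm 2 uses a uniform bound on the displacement of every node, and the deconvolved weights of Algorithm 1 do not provide one. Can the two methods be combined?
* When $\alpha>m(m-1)/2$ and $\alpha\beta\ge1$, Theorem 1.2 gives $\log d/d^{m-1}$, while Theorem 1.3 gives only $d^{-2m\alpha/(m+2\alpha)}$. Can $\Theta$ be estimated faster in this range?

Theorem 1.3 concerns $\Theta$ and makes no claim about estimating $\Theta\circ\sigma$. The logarithmic gain in Theorem 1.1 uses the exact Gaussian law of the degree errors, and I have not extended it to noise of unknown law.
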